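\documentclass[aps,pre]{revtex4}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\pE}{\widetilde{\mathbb E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Sol}{\operatorname{Sol}}
\begin{document}

\title{A Hard-UNSAT Phase for Sum-of-Squares in Positive 1-in-3 Satisfiability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study random positive 1-in-$K$ satisfiability (Exact Cover), $K\ge3$, with $N$ variables of mean connectivity $\gamma$. If $\gamma$ is below both $K-1$ and the threshold of the 2-core, we prove that with high probability there is no sum-of-squares refutation of degree $N^c$, where $c>0$ depends only on $K$. No clause is removed, and the coefficients of the refutation are unrestricted. For $K=3$ the result covers all $\gamma<2$. With the known upper bound $1.932$ on the SAT/UNSAT threshold, this gives an interval in which formulas are unsatisfiable and Hard for this proof system.
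\end{abstract}

\maketitle

\section{Introduction}

Maneva, Meltzer, Raymond, Sportiello and Zdeborov\'a~\cite{MMRSZ07,RSZ07} mapped the phases of random 1-in-3 SAT as the probability $\epsilon$ of negating a variable goes from $1/2$ to $0$. They wanted to understand why the symmetric problem is Easy on both sides of its threshold~\cite{ACIM01}, while the positive problem seems to have a Hard region. Their Easy regions rest on algorithms, and their evidence for hardness comes from the cavity method. Here we prove that part of the UNSAT phase of the positive problem is Hard for the sum-of-squares (SoS) hierarchy of semidefinite programs.

A formula $F$ of positive 1-in-$K$ SAT has variables $x_1,\dots,x_N\in\{0,1\}$ and $\lfloor\gamma N/K\rfloor$ clauses, which are independent uniform $K$-subsets of the variables. Clause $a$ requires
\[
L_a(x):=\sum_{i\in a}x_i-1=0 .
\]
Polynomials are always taken modulo $x_i^2=x_i$. An SoS refutation of degree $2D$ is an identity $-1=\sum_j f_j^2+\sum_a g_aL_a$ with $\deg f_j\le D$ and $\deg g_a<2D$. We fix $K$ and $\gamma$, and write w.h.p.\ for ``with probability tending to one as $N\to\infty$''.

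For $K=3$, Short Clause Heuristics finds solutions up to $\gamma\simeq1.639$~\cite{KM05,RSZ07}, and the cavity method puts the threshold at $1.879$~\cite{RSZ07}. A first moment computation on a core gives unsatisfiability for $\gamma>1.932$~\cite{KSM04}. The polynomial-time refutation of~\cite{RSZ07}, by Gaussian elimination, starts only at $\gamma\simeq2.754$.

The general SoS lower bounds for random constraint problems~\cite{KMOW17,CDX26} need a pairwise independent distribution, with equal marginals, on the solutions of a clause. A 1-in-$K$ clause has none, since $x_ix_j=0$ for any two of its variables. At bounded connectivity and without this property, the closest results that we know concern constant degree. They treat the basic semidefinite program for regular NAE-3-SAT~\cite{DMOSS19}, degree four for Max-Cut~\cite{MRX20}, and every constant degree for independent sets at large connectivity~\cite{KPX24}. Exact Cover has a further difficulty. Its clauses are linear equations, so a nearly feasible point of the relaxation cannot be made feasible by setting a few variables to False.

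\section{Results}

\begin{figure}[h]
\begin{center}
\setlength{\unitlength}{30pt}
\begin{picture}(14.4,1.9)
\put(0,1){\vector(1,0){14}}
\put(14.1,0.92){$\gamma$}
\put(1.39,0.88){\line(0,1){0.24}}
\put(3.79,0.45){\line(0,1){0.67}}
\put(12.54,0.88){\line(0,1){0.24}}
\put(4.32,0.9){\rule{20.4pt}{6pt}}
\put(1.39,0.58){\makebox[0pt][c]{\scriptsize 1.639}}
\put(3.79,0.15){\makebox[0pt][c]{\scriptsize 1.879 (predicted threshold)}}
\put(4.32,0.58){\makebox[0pt][c]{\scriptsize 1.932}}
\put(5,0.58){\makebox[0pt][c]{\scriptsize 2}}
\put(12.54,0.58){\makebox[0pt][c]{\scriptsize 2.754}}
\put(0.6,1.35){\makebox[0pt][c]{Easy SAT}}
\put(4.66,1.35){\makebox[0pt][c]{UNSAT, Hard for SoS}}
\put(13.4,1.35){\makebox[0pt][c]{Easy UNSAT}}
\end{picture}
\caption{\label{fig}Phases of positive 1-in-3 SAT. Hardness on the thick interval is proved here. The other marks are taken from~\cite{MMRSZ07}.}
\end{center}
\end{figure}

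Figure~\ref{fig} places our result in the phase diagram. A \emph{pseudo-expectation} of degree $2D$ is a linear functional $\Lambda$ on polynomials of degree at most $2D$, with $\Lambda(1)=1$ and $\Lambda(f^2)\ge0$ for $\deg f\le D$. It is a \emph{pseudo-solution} of $F$ if $\Lambda(gL_a)=0$ for every clause $a$ and every $g$ of degree less than $2D$. A pseudo-solution rules out every refutation of the same degree. The threshold of the 2-core is
\[
\gamma_{\rm core}(K)=\min_{y>0}\frac{y}{(1-e^{-y})^{K-1}},\qquad
\gamma_{\rm core}(3)\simeq2.455,\quad\gamma_{\rm core}(4)\simeq3.089 .
\]

\begin{theorem}\label{main}
For every $K\ge3$ there is $c>0$ such that, if $0<\gamma<\min\{K-1,\gamma_{\rm core}(K)\}$, then w.h.p.\ $F$ has a pseudo-solution of degree $2\lfloor N^c\rfloor$.
\end{theorem}

\begin{corollary}
For $K=3$ and $1.932<\gamma<2$, and for $K=4$ and $2.8\le\gamma<3$, w.h.p.\ $F$ is unsatisfiable and has no SoS refutation of degree at most $N^c$.
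\end{corollary}

For $K=3$ the unsatisfiability is quoted from~\cite{KSM04}. For $K=4$ the plain first moment suffices. Its exponent is $\max_p\{H(p)+\frac\gamma4\ln[4p(1-p)^3]\}$, with $H$ the binary entropy. This decreases in $\gamma$, and at $\gamma=2.8$ it is below $-0.009$, the maximum being at $p\simeq0.31$.

The condition on the core is needed only to make the clauses hold exactly. Let $V_F(x)$ be the number of violated clauses, and call $\Lambda(V_F)$ the \emph{defect} of $\Lambda$.

\begin{theorem}\label{approx}
If $K\ge3$ and $0<\gamma<K-1$, then w.h.p.\ there is a pseudo-expectation of degree at least $N^{1/5}$ with defect at most $\exp(-N^{1/6})$.
\end{theorem}

The proof has three steps. In appendix~\ref{A} we plant a solution of density $1/K$, as in quiet planting~\cite{ZK11}, and truncate its likelihood. This is pseudo-calibration~\cite{BHKKMP16}, and $K-1$ is the Kesten--Stigum bound that controls its low-degree moments~\cite{HS17}. We prove approximate positivity without estimating norms of random matrices. Erasing a few clauses turns any bounded positive matrix function into a sum of low-degree squares, up to a small error. Subsampling of dual solutions comes from~\cite{HKPRSS17}. Approximation by low-degree squares is central to lower bounds on the size of semidefinite programs~\cite{LRS15}; see~\cite{KL26} for recent bounds of that kind. The complex-analytic part follows the study of tail spaces in~\cite{MN14,EI20}.

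In appendix~\ref{B} we show that any solution of a small, well separated subformula can be imposed at a negligible cost in defect. The argument is related to the decompositions into juntas of~\cite{KMR17}.

In appendix~\ref{C} we average over all these local solutions. The average is strictly positive modulo the local consequences of the clauses, so the defect can be removed without losing positivity. The closure used there descends from Alekhnovich and Razborov~\cite{AR03}, with an ordering of the variables as in~\cite{CRNPR23}.

\section{Concluding Remarks}

Theorem~\ref{main} confirms, for one strong proof system, the suspicion of~\cite{MMRSZ07} that Exact Cover has a Hard region. It concerns refutation, and says nothing about finding solutions in the conjectured Hard-SAT region.

Several questions remain. We expect the true degree to be linear in $N$, while our exponent $c$ is small. When the 2-core appears before $\gamma=K-1$, the linear equations can no longer be solved locally, and we only have Theorem~\ref{approx}. For $K=3$ the interval $2\le\gamma<2.754$ is open. So is the extension to $\epsilon>0$, where a planted solution with equal marginals is no longer quiet.

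\appendix

\section{Approximate Pseudo-Solutions}\label{A}

Throughout the appendices $0<\gamma<K-1$ and $N$ is large. The constants $C,c'>0$ depend only on $K$ and $\gamma$, and may change from line to line. Put
\[
t=\lfloor N^{3/4}\rfloor,\quad d=\lfloor N^{1/5}\rfloor,\quad b=\lfloor N^{1/20}\rfloor,\qquad
u_i=\frac{Kx_i-1}{\sqrt{K-1}},\quad u_S=\prod_{i\in S}u_i .
\]
The $u_S$ are orthonormal for independent bits of mean $1/K$.

We use the following elementary facts on a pseudo-expectation $\Lambda$ of degree $2d$. On any $d$ variables it is a probability distribution, and $\Lambda(f)^2\le\Lambda(f^2)$ for $\deg f\le d$. Conditioning on an event $E$ of positive probability, involving at most $b$ variables, gives a pseudo-expectation of degree $2(d-b)$ and multiplies the defect by at most $1/\Lambda(E)$. Overwriting some variables by constants gives a pseudo-expectation of the same degree. Finally, $\Lambda\otimes\Lambda$ is nonnegative on squares of polynomials of degree at most $d$ in each copy.

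\subsection{Erasure and squares}

Let $\Omega$ be a finite probability space. A function on $\Omega^M$ has \emph{degree} at most $t$ if it is a sum of functions of at most $t$ coordinates. For $G\in(\Omega\cup\{*\})^M$, form $G^\rho$ by replacing each coordinate by $*$ independently with probability $1-\rho$. Set $T_\rho U(G)=\E\,U(G^\rho)$, so that $T_\rho T_\sigma=T_{\rho\sigma}$. Matrices carry the Frobenius norm, and $\|\cdot\|_q$ is the $L^q$ norm on $\Omega^M$.

\begin{lemma}\label{jackson}
Let $1/2\le\sigma<1$, and let $U$ map $(\Omega\cup\{*\})^M$ to the unit ball of a Euclidean space. There is a function $P$ of degree at most $t$ with $\|T_\sigma U-P\|_4\le\exp(-c_0(1-\sigma)^2t)$, where $c_0>0$ is absolute.
\end{lemma}

\begin{proof}
Let $\mathcal N$ multiply the Hoeffding component of degree $k$ by $k$. We first show that on $\Omega^M$
\begin{equation}\label{unsmooth}
T_\sigma U=e^{-w_0\mathcal N}\widetilde U,\qquad\|\widetilde U\|_4\le1,
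\end{equation}
where $e^{w_0}=1+\delta$ and $\delta$ is a small absolute multiple of $1-\sigma$.

Take $M=1$ and $U$ real. Write $y=U(*)$ and $U=y+z$ on $\Omega$. Put $v=T_\sigma U=y+\sigma z$, $m=\E v$ and $Q=\E[z^2(y^2+z^2)]$. We have $(v+e)^4-v^4-4v^3e=e^2(6v^2+4ve+e^2)$, and the last factor is positive definite. Averaging over $e=(1-\sigma)z$ and $e=-\sigma z$, with weights $\sigma$ and $1-\sigma$, gives
\[
\sigma\E U^4+(1-\sigma)y^4\ge\E v^4+c_1(1-\sigma)Q .
\]
Since $\E[v^3(v-m)]=\E[(v^3-m^3)(v-m)]$, for $0\le\delta\le1$ we also have
\[
\E\big(v+\delta(v-m)\big)^4\le\E v^4+C_1\delta\,\E[(v-m)^2(v^2+m^2)]\le\E v^4+C_2\delta Q .
\]
These constants are absolute. For our choice of $\delta$, the linear map $U\mapsto v+\delta(v-m)$ is thus a contraction from $L^4$ of the law of $G^\sigma$ to $L^4(\Omega)$. So is its $M$-th tensor power, applied one coordinate at a time. An operator between $L^4$ spaces keeps its norm on vector-valued functions, as one sees by pairing with a Gaussian vector. This proves~\eqref{unsmooth}.

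By duality, the distance in the lemma is the largest value of $\langle f,T_\sigma U\rangle$ over $f$ orthogonal to all functions of degree at most $t$, with $\|f\|_{4/3}\le1$. For such an $f$, the function $g(w)=\langle f,e^{-w\mathcal N}\widetilde U\rangle$ is a polynomial in $e^{-w}$ divisible by $e^{-tw}$.

Stein's theorem~\cite[Ch.~III]{Stein70} states that a symmetric Markov semigroup is a contraction of $L^4$ at complex times with $|\arg w|\le\pi/4$. Hence $|g|\le1$ in this sector, and by periodicity on the whole line $\operatorname{Re}w=\pi$. The Schwarz lemma gives $|g|\le e^{-\pi t}$ on $\operatorname{Re}w=2\pi$. So $|g(w)e^{tw^2/4\pi}|\le1$ on the boundary of the triangle $\{|\arg w|\le\pi/4,\ \operatorname{Re}w\le2\pi\}$. The maximum principle gives $|g(w_0)|\le e^{-tw_0^2/4\pi}$.
\end{proof}

\begin{lemma}\label{squares}
Let $Y$ map $\Omega^M$ to symmetric $p\times p$ matrices. Suppose that $\E\tr(PYP^{\sf T})\ge0$ for every matrix function $P$ of degree at most $t$. For $1/2\le\rho<1$ and any integer $J\ge1$, the negative part of the least eigenvalue of $\E[Y(G)\mid G^\rho]$ has mean at most
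\[
4p\,\|Y\|_2\left(4^{-J}+\theta\right),\qquad\theta=\exp\big(-c_0(1-\rho)^2t/J^2\big).
\]
\end{lemma}

\begin{proof}
Let $S_0(G^\rho)$ project on an eigenvector for that eigenvalue if it is negative, and be zero otherwise. The mean in question is $-\E\tr[(T_\rho S_0)Y]$. Put $\sigma=\rho^{1/J}$, so that $1-\sigma\ge(1-\rho)/J$, and define
\[
U_j=S_j^{1/2},\qquad S_{j+1}=T_\sigma(U_j^2)-(T_\sigma U_j)^2 .
\]
Then $0\preceq S_j\preceq4^{-j}$ by induction. Indeed $S_{j+1}$ is a matrix variance, so it lies between $0$ and $T_\sigma[(U_j-2^{-j-1})^2]\preceq4^{-j-1}$. Iterating the definition gives
\[
T_\rho S_0=S_J+\sum_{j<J}T_\sigma^{J-1-j}\big[(T_\sigma U_j)^2\big].
\]
We have $|\E\tr(S_JY)|\le p4^{-J}\|Y\|_2$. The $j$-th term of the sum is an average of squares $B^2$, where $B$ is $T_\sigma U_j$ with a fixed set of coordinates erased. We have $\|B\|_4\le\sqrt p\,2^{-j}$, and Lemma~\ref{jackson} gives $P$ of degree at most $t$ with $\|B-P\|_4\le\sqrt p\,2^{-j}\theta$. By H\"older's inequality,
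\[
\E\tr(BYB^{\sf T})\ge\E\tr(PYP^{\sf T})-3p4^{-j}\theta\|Y\|_2\ge-3p4^{-j}\theta\|Y\|_2 .
\]
Sum over $j$.
\end{proof}

\subsection{Planting}

Call a formula \emph{good} if there is a pseudo-expectation $\Lambda$ of degree $2d$ with defect at most $e^{-d}$ and
\begin{equation}\label{spread}
\|\Lambda(u^{\otimes2b})\|^2\le(b^2N)^b .
\end{equation}
A good formula stays good when clauses are deleted.

\begin{proposition}\label{good}
W.h.p.\ there is a set $A$ of at most $\ln N$ clauses such that $F\setminus A$ is good.
\end{proposition}

\begin{proof}
Fix $\gamma<\gamma_1<\gamma_2<K-1$ and $\rho\in(1/2,1)$ with $\rho\gamma_2>\gamma_1$. Let $\Omega$ be the set of possible clauses, and let $G\in\Omega^M$ be random, with $M=\lfloor\gamma_2N/K\rfloor$. Let $x$ be a uniform assignment of weight $\lfloor N/K\rfloor$. Let $w_a(x)$ be the indicator that $x$ satisfies $a$, normalised to have mean one over $a$, and put $w_*=1$. Define
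\[
\Phi_G(f)=\E_x\Big[f(x)\sum_{I\subset[M],\,|I|\le2t}\ \prod_{i\in I}\big(w_{G_i}(x)-1\big)\Big].
\]
The inner sum is the projection of $\prod_iw_{G_i}(x)$ on degree at most $2t$. Also $\E[\Phi_G(f)\mid G^\rho]=\Phi_{G^\rho}(f)$.

\emph{Second moments.} For an independent copy $x'$, put $R=u\cdot u'/N$ and $\varphi=\E_a[w_a(x)w_a(x')]-1$. For vector-valued $f$, orthogonality gives
\begin{equation}\label{second}
\E\|\Phi_G(f)\|^2=\sum_{\ell\le2t}\binom M\ell\,\E\big[\langle f(x),f(x')\rangle\varphi^\ell\big].
\end{equation}
Under the uniform law on the $K$ solutions of a clause, $u_i$ has mean $0$ and $u_iu_j$ has mean $-1/(K-1)$ for $i\ne j$. Expanding $w_a$ in the $u_S$, we find
\[
\varphi=\binom K2\frac{R^2}{(K-1)^2}+O(|R|^3+1/N).
\]
Choose $\gamma_2/(K-1)<\lambda_1<\lambda<1$. For small $\delta>0$ we have $M|\varphi|\le\lambda_1NR^2/2+C$ when $|R|\le\delta$. We claim that
\begin{equation}\label{decay}
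\binom M\ell\,\E\big[(NR^2)^k|\varphi|^\ell\big]\le C(Cb)^k\lambda^\ell\qquad(\ell\le2t,\ k\in\{0,b\}).
\end{equation}
Use $y^\ell/\ell!\le\lambda^\ell e^{y/\lambda}$ and $y^k\le(Cb)^ke^{\beta y/2}$, with $\beta>0$ such that $\lambda_1/\lambda+\beta<1$. The possible values of $R$ are spaced by order $1/N$. By Stirling's formula, each value in $[-\delta,\delta]$ has probability at most $CN^{-1/2}\exp(-NR^2/2+CN|R|^3)$. For small $\delta$ the resulting Gaussian sum is bounded. The event $|R|>\delta$ has probability at most $e^{-c'N}$, which absorbs the remaining factors $e^{O(t\ln N)}$. This proves~\eqref{decay}.

\emph{Positivity.} Let $\chi(x)$ list the characters $\prod_{i\in S}(1-2x_i)$ with $|S|\le d$. Their number is $p=e^{O(d\ln N)}$. Put $Y(G)=\Phi_G(\chi\chi^{\sf T})$, so that $\|Y\|_2\le Cp$. If $P$ has degree at most $t$, then
\[
\E\tr(PYP^{\sf T})=\E_x\E_G\Big[\|P(G)\chi(x)\|^2\prod_iw_{G_i}(x)\Big]\ge0 .
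\]
Apply Lemma~\ref{squares} with $J=\lfloor N^{1/4}\rfloor$. W.h.p.\ $\Phi_{G^\rho}(\chi\chi^{\sf T})\succeq-\zeta$, where $\zeta=\exp(-c'N^{1/4})$.

\emph{Defect.} Let $v$ be the indicator that the retained clause $G_i$ is violated. Where $v\ne0$ we have $w_{G_i}-1=-1$. So the terms of $\Phi_{G^\rho}(v)$ cancel in pairs, except those with $i\notin I$ and $|I|=2t$. Given $G_i$ and the erased positions, their sum has second moment at most $C\lambda^{2t}$ by~\eqref{decay}. Hence w.h.p.\ $|\Phi_{G^\rho}(V_{G^\rho})|\le\zeta$.

\emph{Normalisation.} The variable $Z=\Phi_{G^\rho}(1)$ has mean $1$ and bounded second moment, so $Z\ge1/2$ with probability at least $c'$. By \eqref{second} and~\eqref{decay}, $\E\|\Phi_{G^\rho}(u^{\otimes2b})\|^2\le C(CbN)^b$, which is $o((b^2N)^b)$. Let $\E_0$ be the uniform expectation on $\{0,1\}^N$, for which $\E_0(\chi\chi^{\sf T})$ is the identity. With probability at least $c'$, the functional $(\Phi_{G^\rho}+\zeta\E_0)/(Z+\zeta)$ shows that $G^\rho$ is good. W.h.p.\ $G^\rho$ has more than $\gamma_1N/K$ clauses. Therefore a random formula $F_m$ with $m\le\gamma_1N/K$ clauses is good with probability at least $c'$.

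\emph{High probability.} Let $k=\lfloor\ln N\rfloor$. Let $\psi$ be the least number of deletions that make a formula good, capped at $k$. Adding a clause raises $\psi$ by $0$ or $1$. So some $m$ between $\gamma N/K$ and $\gamma_1N/K$ has $\E\psi(F_m)-\E\psi(F_{m-1})\le Ck/N$. The Efron--Stein inequality bounds $\operatorname{Var}\psi(F_m)$ by $m$ times this difference, hence by $Ck$. Since $\psi(F_m)=0$ with probability at least $c'$, it follows that $\E\psi(F)\le\E\psi(F_m)\le C\sqrt k$. Thus $\psi(F)<k$ w.h.p.
\end{proof}

\section{Imposing Local Solutions}\label{B}

The factor graph joins each clause to its variables. The distance between two variables is the least number of clauses on a path between them. For a set $U$ of variables, take the clauses that are not contained in $U$ and have a variable at distance less than $\ell$ from $U$. We call $U$ \emph{$\ell$-closed} if these clauses and their variables form a tree when $U$ is contracted to one vertex, multiple edges being kept. They then form disjoint trees hanging from the variables of $U$.

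Fix $0<\kappa\le1/100$, small enough in terms of $K$, and put
\[
r=\lfloor\kappa\ln N\rfloor,\qquad s=\lfloor N^{\kappa/10}\rfloor .
\]

\begin{lemma}\label{geometry}
W.h.p.\ the following hold, with $C$ depending only on $K$.
\begin{enumerate}
\item[(i)] Every subgraph of the factor graph with $v\le\sqrt N$ vertices has at most $v+Cv/\ln N$ edges.
\item[(ii)] Every variable is in at most $\ln N$ clauses, and has at most $N^{1/30}$ variables within distance $r$.
\item[(iii)] Every subformula with at most $\sqrt N$ vertices is satisfiable.
\item[(iv)] Every set $S$ of at most $N^{1/4}$ variables lies in a $2r$-closed set of size at most $C|S|\ln N$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The expected number of subgraphs with $v$ vertices and $v+j$ edges is at most
\[
\binom{2N}v\binom{v^2}{v+j}(K/N)^{v+j}\le(2e^2K)^v(eKv/N)^j .
\]
For $j=\lfloor Cv/\ln N\rfloor+1$ and $C$ large, this is at most $2^{-v}N^{-1/6}$.

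(ii) The first claim is a binomial tail bound. The ball is dominated by a branching process with offspring $(K-1)\operatorname{Bin}(N,K/N)$. Its size has $k$-th moment at most $C_kK^{2rk}$. Take $\kappa$ with $K^{2r}\le N^{1/60}$, and $k=120$.

(iii) Consider a minimal unsatisfiable subformula. Call a variable private if it occurs in only one of its clauses, and remove the private variables from its factor graph. Every remaining vertex has degree at least two, since a clause with $K-1$ private variables can always be satisfied. There is no path clause--variable--clause whose three vertices have degree two. Otherwise we could solve the other clauses, set the middle variable to $0$, and satisfy these two clauses with private variables.

So no component is a cycle, and runs of vertices of degree two have length at most three. Suppress these runs, leaving $n'$ vertices and $e'\ge3n'/2$ edges. The graph had $v\le n'+3e'$ vertices, and its edges exceeded its vertices by $e'-n'\ge v/11$. This contradicts (i).

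(iv) Start from $S$. If the current set is not $2r$-closed, there are at most $4r$ clauses that are connected to it and close a cycle after contraction. Add them with their variables. The number of edges minus the number of vertices grows by at least one. After $j\le4|S|+1$ steps, (i) gives
\[
j-|S|\le C\big(|S|+4r(K+1)j\big)/\ln N .
\]
For small $\kappa$ this forces $j\le4|S|$.
\end{proof}

\begin{lemma}\label{forcing}
In a formula that is a rooted tree, fix fewer than $2^{\lfloor r/2\rfloor}$ variables at depth $r$ to their values in some solution. Then both values of the root extend to solutions with these fixed values.
\end{lemma}

\begin{proof}
Call a variable forced if its own subtree allows it only one value. If a variable at depth less than $r$ is forced to $0$, then one of its children is forced to $1$. If it is forced to $1$, then all its children can be $0$, and in some clause none can be $1$. So at least two children are forced to $0$. Below a forced root, the number of forced variables therefore at least doubles every two levels.
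\end{proof}

\begin{proposition}\label{pin}
W.h.p.\ the following holds, with $A$ as in Proposition~\ref{good}. Let $U$ be any $r$-closed set of at most $s$ variables that contains the variables of $A$. Let $y$ satisfy the clauses contained in $U$. Then there is a pseudo-expectation of degree $2(d-2b)$ under which $x_U=y$ with probability one, and whose defect on the whole of $F$ is at most $\eta:=\exp(-N^{1/6})$.
\end{proposition}

\begin{proof}
Fix a set $U$ of at most $s$ variables. Let $I$ be the set of variables at distance less than $r$ from $U$, and $\partial$ the set at distance $r$. Let $B$ consist of the clauses that meet $I$, and put $F'=F\setminus B$. By Lemma~\ref{geometry}(ii) we need only consider $|I\cup\partial|\le b$.

Apply a permutation of the variables outside $I$ to the clauses of $B$ alone. This preserves $I$, $F'$ and the probability of the formula. So, given $I$, $F'$ and $|\partial|$, the set $\partial$ is uniform among the subsets of that size outside $I$.

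Call a partial assignment $\pi$ \emph{viable} if some pseudo-expectation $\Lambda_\pi$ of degree $2(d-b)$ gives it probability one, has defect at most $2^{b+1}e^{-d}$ on $F'$, and satisfies
\begin{equation}\label{levels}
\|\Lambda_\pi(u^{\otimes k})\|^2\le(4b\sqrt N)^k\qquad(1\le k\le b).
\end{equation}
Choose $\Lambda_\pi$ as a function of $F'$ and $\pi$ only. A set $T$ of $k$ variables, $1\le k\le b$, is \emph{heavy} for $\pi$ if $|\Lambda_\pi(u_T)|>N^{-k/8}$. By~\eqref{levels} there are at most $(4bN^{3/4})^k$ such sets.

A \emph{chain} is a sequence of disjoint sets $T_1,\dots,T_j\subset\partial$ with an assignment to their union. We require, for each $i$, that its restriction to $T_1\cup\dots\cup T_{i-1}$ be viable and that $T_i$ be heavy for this restriction. Counting the sizes, the values and the sets, the conditional expectation of the number of chains of total size $k$ is at most
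\[
2^k\,2^k\,(4bN^{3/4})^k\,(2b/N)^k\le N^{-k/8}.
\]
Sum over $k\ge16s$ and over the at most $(N+1)^s$ sets $U$. W.h.p., for every $U$, every chain has total size less than $16s$.

Now let $U$ and $y$ be as in the statement, so that $A\subset B$. Let $\Lambda$ witness that $F\setminus A$ is good. Some assignment $z^*$ to $I\cup\partial$ satisfies $B\setminus A$ and has probability at least $2^{-b-1}$. Let $\Lambda^*$ be $\Lambda$ conditioned on $z^*$. By~\eqref{spread},
\[
(\Lambda^*\otimes\Lambda^*)\big[(u\cdot u')^{2b}\big]\le4^{b+1}(\Lambda\otimes\Lambda)\big[(u\cdot u')^{2b}\big]\le4^{b+1}(b^2N)^b .
\]
Nonnegative polynomials in one variable are sums of squares, so H\"older's inequality holds for the moments of $u\cdot u'$. Its $k$-th moment is $\|\Lambda^*(u^{\otimes k})\|^2$, and \eqref{levels} follows for $\Lambda^*$. Thus every restriction of $z^*$ is viable.

Take a maximal chain with the values $z^*$. Let $T$ be its union and $\pi=z^*|_T$. No subset of $\partial\setminus T$ is heavy for $\pi$. Expanding in the $u_S$, every assignment to $\partial\setminus T$ has $\Lambda_\pi$-probability at least
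\[
K^{-b}\big[2-(1+\sqrt K\,N^{-1/8})^b\big]\ge K^{-b}/2 .
\]
Since $|T|<16s<2^{\lfloor r/2\rfloor}$, Lemma~\ref{forcing} applies to each tree hanging from $U$. It extends $y$ to a solution $z$ of $B$ that agrees with $\pi$. Condition $\Lambda_\pi$ on $x_\partial=z_\partial$, and overwrite $x_I$ by $z_I$. All clauses of $B$ are now satisfied. No clause of $F'$ meets $I$, so the defect is at most $4(2K)^be^{-d}\le\eta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{approx}]
Apply Lemma~\ref{geometry}(iv) to the variables of $A$. The clauses inside the resulting set have a solution, by (ii) and (iii). Now use Proposition~\ref{pin}.
\end{proof}

\section{Removing the Defect}\label{C}

Assume now also that $\gamma<\gamma_{\rm core}(K)$. Parallel peeling deletes, in each round, all clauses that contain a variable of current degree one. For $K\ge3$ and $\gamma<\gamma_{\rm core}(K)$, w.h.p.\ it deletes every clause within $h=O(\ln\ln N)$ rounds~\cite{JMT14}. Fix a formula with this property and with those of Lemma~\ref{geometry} and Proposition~\ref{pin}. The rest of the proof is deterministic.

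For each clause $a$, choose as its \emph{owner} $o(a)$ a variable that had degree one when $a$ was deleted. Give $o(a)$ the height $h+1-j$ if this happened in round $j$, and give non-owners height $0$. Owners are distinct, and $o(a)$ is strictly higher than the other variables of $a$.

\subsection{Blocks and cuts}

A \emph{block} is a set $W$ of variables and clauses that contains the variables of each of its clauses, and the clause owned by each of its owners. Unions and intersections of blocks are blocks. The \emph{cone} of a variable is the smallest block that contains it, and has size at most $K^{h+2}=N^{o(1)}$. Let $\Sol(W)$ be the set of assignments to the variables of $W$ that satisfy its clauses.

For blocks $W'\subset W$, a \emph{section} from $W'$ to $W$ gives each variable $i\in W\setminus W'$ one of the values $0,1,x_j,1-x_j$, where $j\in W'$ lies in the cone of $i$. We require that the clauses of $W\setminus W'$ be then satisfied for all values of the variables of $W'$. A section maps $\Sol(W')$ into $\Sol(W)$. Sections can be composed, and they have the following property:
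\begin{quote}
(S) for every block $W''$, the values of the image on $W\cap W''$ depend only on the values on $W'\cap W''$.
\end{quote}

We build sections by the \emph{upward rule}. Take a set of clauses forming a forest. Mark some variables as sources, so that no source owns one of these clauses and sources in the same tree are at distance at least $2h+2$. Whenever a source, or a variable $j$ that is already driven, lies in a clause $a$ with $j\ne o(a)$, we \emph{drive} $o(a)$. This means that we set $x_{o(a)}=1-x_j$ and set the other $K-2$ variables of $a$ to $0$.

Heights increase, so the rule stays within distance $h$ of the sources. As the clauses form a forest, it never assigns a variable twice. A clause that it does not use contains no source, no driven variable, and at most one of the zeros. After the zeros are deleted, the unused clauses form a forest with clauses of size at least two. Such a forest is satisfied by constants, chosen from the roots outwards. Each driven variable equals a source in its cone, or the negation of one.

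A \emph{cut} of a block $W$ is a nonempty connected set $X\subset W$ with at most two neighbours in $W\setminus X$, such that $W\setminus X$ is a block with a section to $W$. A cut is a component of $W$ with at most two vertices deleted, so $W$ has at most $(|W|+1)^3$ cuts. Restricting the section shows:
\begin{quote}
(R) if $X$ is a cut of $W$ and $W''\subset W$ is a block, then each component of $X\cap W''$ is a cut of $W''$.
\end{quote}
A block $W$ is \emph{irreducible} over a block $W_0\subset W$ if each of its cuts meets $W_0$.

\begin{lemma}\label{size}
There is $L=N^{o(1)}$ such that, if $W$ is irreducible over $W_0$ and $|W|\le\sqrt N$, then $|W|\le L|W_0|$.
\end{lemma}

\begin{proof}
Every component of $W$ meets $W_0$, since otherwise it is a cut by Lemma~\ref{geometry}(iii). Repeatedly delete from $W$ vertices of degree at most one outside $W_0$, and let $\Gamma$ be what remains. The deleted vertices form trees hanging from $\Gamma$.

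Every deleted clause is owned by its parent variable. Otherwise this clause and its descendants would form a cut, by the upward rule with the parent as source. So $W$ is covered by $\Gamma$ and the cones of the variables in or adjacent to $\Gamma$, and $|W|\le N^{o(1)}|\Gamma|$.

Suppose that $\Gamma$ has a path with $4h+8$ clauses, whose vertices lie outside $W_0$ and have degree two in $\Gamma$. In either direction, at most $h$ consecutive clauses are entered through their owners, since such steps lower the height. So there is a subpath $i_0,a_1,\dots,a_\ell,i_\ell$ with $\ell\ge2h+2$, $i_0\ne o(a_1)$ and $i_\ell\ne o(a_\ell)$. Its inner vertices and their hanging trees form a cut, by the upward rule with sources $i_0$ and $i_\ell$. This is a contradiction.

All vertices of $\Gamma$ outside $W_0$ have degree at least two. By Lemma~\ref{geometry}(i), the vertices that lie in $W_0$ or have degree at least three have total degree at most $C(|W_0|+|\Gamma|/\ln N)$. The other vertices lie on paths of length $O(h)$ between them. Hence $|\Gamma|\le Ch(|W_0|+|\Gamma|/\ln N)$, and $|\Gamma|\le Ch|W_0|$ because $h=o(\ln N)$.
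\end{proof}

Call a block $W$ of size at most $N^{1/4}$ \emph{stable} if no strictly larger block of size at most $\sqrt N$ is irreducible over it. The empty block is stable.

\begin{lemma}\label{stable}
\begin{enumerate}
\item[(a)] A block $W_0$ of size at most $N^{1/5}$ lies in a stable block of size at most $L|W_0|$.
\item[(b)] If $W$ is stable, every block $W'\supset W$ of size at most $\sqrt N$ is reduced to $W$ by removing cuts successively. In particular there is a section from $W$ to $W'$.
\item[(c)] The intersection of two stable blocks is stable. If $X$ is a cut of a stable block $W$, then $W\setminus X$ is stable.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), take a maximal block of size at most $\sqrt N$ that is irreducible over $W_0$, and use Lemma~\ref{size}. By (R), any block irreducible over it is irreducible over $W_0$. Part (b) follows from the definition.

For (c), let $W'$ be a strictly larger block, of size at most $\sqrt N$, that is irreducible over $W_1\cap W_2$. Then $|W'|\le LN^{1/4}$, and we may assume that $W'\not\subset W_1$. Reduce $W'\cup W_1$ to $W_1$ by (b). By (R), the first cut that meets $W'$ gives a cut of $W'$ disjoint from $W_1$, a contradiction. For $W\setminus X$ argue in the same way, reducing $W'\cup W$ first to $W$ and then to $W\setminus X$.
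\end{proof}

\subsection{Proof of Theorem~\ref{main}}

Put $c=\kappa/30$, $D=\lfloor N^c\rfloor$ and $n=N^{3c}$. Let $\mathcal W$ be the family of stable blocks of size at most $N^{2c}$. By Lemma~\ref{stable}(a), any $2D+K$ variables lie in a member of $\mathcal W$. Any two members of $\mathcal W$ lie in a stable block of size at most $n$, and such a block has at most $n^4$ cuts.

\emph{Step 1: a family of pseudo-expectations.} For $W\in\mathcal W$ and $y\in\Sol(W)$ we construct $\Lambda_{W,y}$, of degree $2(d-2b)$ and defect at most $\eta$, under which $x=y$ on $W$. It will also satisfy:
\begin{quote}
(T) if $f$ is a function of the variables of $W'\in\mathcal W$, then $\Lambda_{W,y}(f)$ depends only on the values of $y$ on $W\cap W'$.
\end{quote}

Take a $2r$-closed set $U_0$ containing the variables of $W$ and of $A$, as in Lemma~\ref{geometry}(iv). Let $W_1$ be the smallest block that contains $U_0$ and the clauses inside $U_0$. Apply the upward rule to the hanging clauses outside $W_1$, with the variables of $W_1$ as sources. Each of the trees that these clauses form has one source.

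Let $U$ consist of the sources, the driven variables and the zeros. It is obtained from $U_0$ by adding rooted subtrees of depth at most $2h$, so it is $r$-closed. By the degree bound, $|U|\le N^{2c+o(1)}\le s$.

Use a section from $W$ to $W_1$, followed by the upward rule. This extends each $y\in\Sol(W)$ to a solution $\widehat y$ of the clauses inside $U$, with the same zeros for all $y$. The set $\Sol(W)$ is nonempty by Lemma~\ref{geometry}(iii). Apply Proposition~\ref{pin} to one of these extensions. Define $\Lambda_{W,y}$ from the resulting pseudo-expectation by overwriting $x_U$ with $\widehat y$.

A clause that contains a source or a driven variable lies inside $U$ and is satisfied. The other clauses are unaffected, so the defect is still at most $\eta$. Each $\widehat y_i$ depends only on the values of $y$ in the cone of $i$, which gives (T).

Let $\Lambda$ be the uniform average of all the $\Lambda_{W,y}$. Their number $P$ is at most $2^n$.

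\emph{Step 2: an exact functional.} For a stable block $W$ of size at most $n$, let $\lambda_W$ be the law of its variables under $\Lambda$. We construct signed measures $\nu_W$ of mass one on $\Sol(W)$, consistent under taking marginals, with
\begin{equation}\label{close}
\|\nu_W-\lambda_W\|_1\le2^{n^6}\eta .
\end{equation}
We use induction on $|W|$, the empty block being trivial. Let $X_1,\dots,X_q$ be the cuts of $W$, put $W_i=W\setminus X_i$, and let $\iota_i$ be a section from $W_i$ to $W$. The $W_i$ and their intersections are stable. By Lemma~\ref{stable}(b), every proper stable sub-block of $W$ lies in some $W_i$.

Let $\mu_0$ be $\lambda_W$ restricted to $\Sol(W)$. Writing $\mu|_{W_i}$ for the marginal, define
\[
\mu_i=\mu_{i-1}+(\iota_i)_*\big(\nu_{W_i}-\mu_{i-1}|_{W_i}\big),\qquad\nu_W=\mu_q .
\]
Step $i$ makes the marginal on $W_i$ equal to $\nu_{W_i}$. For $j<i$, the bracket has zero marginal on $W_i\cap W_j$ by induction. By (S), the marginal on $W_j$ is therefore unchanged. So $\nu_W$ has all the required marginals.

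Let $\delta_k$ be the largest error $\|\nu_W-\lambda_W\|_1$ with $|W|\le k$. If $|W|=k$, the error of $\mu_0$ is at most $\eta$, and each step at most doubles it and adds $\delta_{k-1}$. Thus $\delta_k\le2^{n^4}(\eta+\delta_{k-1})$, which gives~\eqref{close}.

If a monomial has its variables in a stable block $W$ of size at most $n$, let $\pE$ assign to it its integral under $\nu_W$. This does not depend on $W$, because intersections are stable. Extend $\pE$ linearly. Then $\pE(1)=1$, and $\pE$ vanishes on every function of the variables of such a $W$ that is zero on $\Sol(W)$. In particular $\pE(gL_a)=0$ for $\deg g<2D$.

\emph{Step 3: a decomposition.} For $W\in\mathcal W$, keep the notation $W_i,\iota_i$. On functions on $\Sol(W)$ define
\[
(e_if)(x)=f\big(\iota_i(x|_{W_i})\big),\qquad Q_W=(1-e_1)\cdots(1-e_q),
\]
with $Q_\emptyset=1$. Let $\mathcal F_i$ be the space of functions that depend only on the variables of $W_i$. By (S) each $e_j$ preserves $\mathcal F_i$, and $e_i$ is the identity on $\mathcal F_i$. So $Q_W$ annihilates every $\mathcal F_i$. The range of $1-Q_W$ lies in $\sum_i\mathcal F_i$, and hence $Q_W^2=Q_W$. In the maximum norm, $\|Q_W\|\le2^{n^4}$.

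By induction, every function on $\Sol(W)$ is a sum, over the stable blocks $W'\subset W$, of functions fixed by $Q_{W'}$. Let $\deg f\le D$, and decompose each monomial of $f$ in this way. We obtain
\[
g=\sum_{W\in\mathcal W}f_W,\qquad Q_Wf_W=f_W,
\]
where $f_W$ is a function of the variables of $W$, extended by zero outside $\Sol(W)$. The difference $f-g$ is a sum of terms, each depending on one block $W\in\mathcal W$ and vanishing on $\Sol(W)$. Any two such blocks lie in a stable block of size at most $n$, so $\pE(f^2)=\pE(g^2)$.

\emph{Step 4: positivity.} Let $m=\max_{W,y}|\Lambda_{W,y}(g)|$. For fixed $W$, apply $Q_W$ to the function $y\mapsto\Lambda_{W,y}(g)$. The term $f_W$ is reproduced. If $W'\not\supset W$, then by (T) the term $f_{W'}$ contributes a function of the proper stable sub-block $W\cap W'$, which is annihilated. Hence
\[
\|f_W\|_\infty\le2^{n^4}\Big(m+\sum_{W'\supsetneq W}\|f_{W'}\|_\infty\Big).
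\]
Since $|\mathcal W|\le P$, induction on decreasing $|W|$ gives
\[
\sum_W\|f_W\|_\infty\le(1+P2^{n^4})^{n+1}m\le2^{n^6}m .
\]
On the other hand $\deg g\le N^{2c}\le d-2b$, so Cauchy--Schwarz gives $\Lambda(g^2)\ge m^2/P$. Applying \eqref{close} to each product $f_Wf_{W'}$, we conclude that
\[
\pE(f^2)\ge\Lambda(g^2)-2^{n^6}\eta\Big(\sum_W\|f_W\|_\infty\Big)^2\ge m^2\big(2^{-n}-2^{3n^6}\eta\big)\ge0 .
\]
The last step uses $n^6=N^{18c}=o(N^{1/6})$. Thus $\pE$ is a pseudo-solution of degree $2D$. \qed

\end{document}
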